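# The Exact Cost of Externality-Based Adaptive Tolls under Varying Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive mechanism of Maheshwari, Kulkarni, Wu and Sastry moves the toll on each edge slowly toward the externality observed there. Under fixed demand, its fixed point is socially optimal. We determine exactly how much of this guarantee survives when demand varies from day to day. We consider non-atomic routing games with polynomial latencies of degree at most $d$ and nonnegative coefficients, bounded demands, travelers who track the daily equilibrium, and step sizes such as $k^{-b}$ with $1/2<b<1$. The worst-case ratio of long-run social cost to optimal cost is $4/3$ for $d=1$, and for $d\ge2$ it is
$$\rho_d=\left[1+\frac{d^2}{d+1}\left(\frac{d}{(d+1)^2}\right)^{1/d}\right]^d\sim d^{\,d-1}.$$
For quartic latencies this is about $83.6$, whereas the worst case without tolls is about $2.15$. For $d\ge2$, the ratio is approached with independent demands, from every initial toll, on networks where charging nothing is optimal. We also give a modified update that observes the same data and reaches the optimum under fixed demand. Its worst-case ratio equals the untolled price of anarchy, which is best possible among nonnegative tolls that never exceed previously observed externalities.

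## 1 Introduction

Travelers ignore the delay that they impose on one another, and charging them for this externality restores efficiency. An operator who does not know the demand must learn the right charges from observed traffic. Maheshwari, Kulkarni, Wu and Sastry [1] propose to do so by averaging observed externalities on a timescale slower than the travelers' learning. For routing games with fixed demand, they prove that the resulting fixed point is unique and socially optimal, and that it attracts locally under a regularity condition.

A toll that changes more slowly than route choices will often also change more slowly than demand. It then charges for the average externality over many different days. We ask how far the guarantee of [1] extends to this situation. Throughout, latencies are polynomials of degree at most $d$ with nonnegative coefficients, and travelers asymptotically play each day's equilibrium (Assumptions 1–3).

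We prove that, for every bounded demand sequence, the long-run cost of the mechanism is at most $\rho_d$ times the optimum (Proposition 1). This requires no stochastic model of demand and no convergence of the tolls. The table compares $\rho_d$ with the price of anarchy without tolls [2],
$$\pi_d=\big(1-d(d+1)^{-1-1/d}\big)^{-1}\sim d/\log d .$$

| $d$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| No tolls, $\pi_d$ | 4/3 | 1.63 | 1.90 | 2.15 | 2.39 |
| Mechanism of [1], $\rho_d$ | 4/3 | 2.65 | 11.97 | 83.6 | 800 |

We then construct networks showing that $\rho_d$ cannot be lowered for $d\ge2$ (Proposition 3). In these networks the untolled equilibrium is optimal on every day, so the mechanism causes the entire loss. The demands can be periodic, or independent across days and origins. The loss remains exponential in $d$ when every demand stays within a fixed factor $R>1$ of its peak.

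Finally, we show that slow updates do not force this loss. Tracking the $d$-th root of the externality, and raising tolls more cautiously than lowering them, reduces the factor to $\pi_d$ and preserves optimality under fixed demand (Proposition 2). No mechanism whose tolls lie between zero and the largest externality seen so far has a smaller factor (Proposition 4).

Sec. 2 gives the model, Sec. 3 the guarantees, and Sec. 4 the matching examples. Sec. 5 concludes.

### 1.1 Related Works

**Adaptive Tolls:** Yang, Meng and Lee [3] implement marginal-cost pricing by trial and error. They average observed flows under a fixed, unknown demand function. The externality update is studied for parallel links with random arrivals in [4], and for general networks in [1]. Vasileiou, Zhang and Zhang [5] analyze a related social-gradient update in a fixed game. Jalota et al. [6] obtain regret bounds for tolls that enforce capacities when users are drawn at random.

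**Uncertain Demand:** Untolled price-of-anarchy bounds are robust to random demand [7]. It is known that deterministic marginal-cost formulas need not remain optimal under stochastic demand [8]. Recent work bounds the loss from retaining a toll after a demand shift [9]. Colini-Baldeschi, Klimm and Scarsini [10] characterize the latency classes that admit tolls optimal for all demands. Their tolls are computed from the latency functions and may involve subsidies.

**Worst-case Analysis:** Marginal-cost tolls can be harmful when travelers value money differently [11] or are atomic [12]. Neither feature is present here. Our upper bounds combine the smoothness method [13] with a storage function in the sense of Willems [14]. Layered examples with geometric scaling are familiar from load balancing [15]. The asymmetric average in our modified update is an expectile [16].

To our knowledge, these works give no worst-case bound for the externality update under varying demand. We determine its exact value for every degree.

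### Notations

Days are indexed by $k\ge1$ and edges by $a$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $k\to\infty$, with constants that may depend on the instance. For an integer $n\ge1$, let
$$N_n=n^2+n+1,\qquad m_n=\frac{(n+1)^2}{n},\qquad b_n=1+n(n+1)\,m_n^{-1-1/n}.$$
Then $\rho_d=b_d^{\,d}$ for $d\ge2$. We set $\rho_1=4/3$.

## 2 Model

### 2.1 Static Games

A routing game consists of a finite directed graph and finitely many origin-destination (o-d) pairs. The routes of a pair are the simple paths that connect it. For a demand vector $D$, let $W(D)$ be the set of feasible edge flows.

**Assumption 1.** Each edge latency $l_a$ is a nonconstant polynomial of degree at most $d$ with nonnegative coefficients.

The social cost and the externality on edge $a$ are
$$\Phi(w)=\sum_a w_al_a(w_a),\qquad e_a(w_a)=w_al_a'(w_a).$$
Given tolls $p\ge0$, the *cost* of edge $a$ to a traveler is $l_a(w_a)+p_a$. The equilibrium edge flow is the unique minimizer over $W(D)$ of the potential
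$$B(w,p)=\sum_a\Big(\int_0^{w_a}l_a(t)\,dt+p_aw_a\Big),$$
and it is continuous in $p$.

### 2.2 Coupled Strategy and Incentive Update

On day $k$, the operator posts tolls $p_k$, a demand $D_k$ arrives, and travelers generate a flow $w_k\in W(D_k)$. The optimal cost on that day is $\Phi_k^\dagger=\min_{u\in W(D_k)}\Phi(u)$.

**Incentive update.** Starting from any $p_1\ge0$, the mechanism of [1, Sec. 4.2] sets
$$p_{a,k+1}=(1-\beta_k)p_{a,k}+\beta_k\,e_a(w_{a,k}).\tag{1}$$

**Assumption 2.** The steps $\beta_k\in(0,1)$ are nonincreasing, $\sum_k\beta_k^2<\infty$, and $k\beta_k\to\infty$.

This includes $\beta_k=(k+1)^{-b}$ for $1/2<b<1$. It excludes the endpoint $b=1$, which [1] allows.

**Strategy update.** We do not prescribe a learning rule. Define the equilibrium gap
$$\varepsilon_k=\max_{u\in W(D_k)}\sum_a\big(l_a(w_{a,k})+p_{a,k}\big)(w_{a,k}-u_a).\tag{2}$$

**Assumption 3.** The demands $D_k$ are bounded, and $\varepsilon_k\to0$.

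This is the analogue of the convergence of the fast strategy update in [1]. It holds if travelers play each day's equilibrium. It also holds almost surely if demands are i.i.d. with finitely many values and travelers run a faster best-response update for each value (Lemma 4).

The gap is the total amount that travelers pay above the cost of their cheapest routes. Hence the flow on routes that are at least $\delta$ more expensive than the cheapest is at most $\varepsilon_k/\delta$.

**Definition 1.** A mechanism *guarantees the factor* $\rho$ if, whenever Assumptions 1 and 3 hold,
$$\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\big(\Phi(w_k)-\rho\,\Phi_k^\dagger\big)\le0 .$$

## 3 General results

### 3.1 Worst-case analysis of the externality update

**Proposition 1.** *Under Assumption 2, the smallest factor guaranteed by (1) is $\rho_d$.*

The upper bound rests on an inequality for a single edge. Its last term is proportional to the toll increment, and therefore vanishes on average. Define
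$$\nu_n=\frac{N_n}{n+1},\qquad \tau_n=\frac{b_n^{\,n}}{\nu_n},\qquad \theta_n=\frac{n}{n+1}\big((n+1)\tau_n\big)^{-1/n}.$$

**Lemma 1.** *The sequences $\nu_n$ and $\tau_n$ are increasing, and $\tau_2>1$. For all $n\ge1$ and $w,u,y\ge0$,*
$$(w^n+y)(w-u)\ \ge\ \frac{w^{n+1}}{\nu_n}-\tau_nu^{n+1}+\theta_n\,y^{1/n}\,(nw^n-y).\tag{3}$$

Lemma 1 is proved in Appendix A.1.

*Proof of Proposition 1.* Suppose first that $d\ge2$, and write $l_a(w)=\sum_{n=0}^dc_{an}w^n$. For $n\ge1$, define
$$y_{an,1}=0,\qquad y_{an,k+1}=y_{an,k}+\beta_k\big(nw_{a,k}^n-y_{an,k}\big).$$
These sequences are bounded. Since (1) is linear and $\sum_k\beta_k=\infty$, we have $p_{a,k}=\sum_{n\ge1}c_{an}y_{an,k}+o(1)$.

Evaluate the sum in (2) at an optimal flow $u$ for day $k$, and apply (3) to each monomial. By monotonicity, we may replace $\nu_n,\tau_n$ by $\nu_d,\tau_d$. For constant terms, use $w-u\ge w/\nu_d-\tau_du$, which holds because $\nu_d,\tau_d\ge1$. We obtain
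$$\varepsilon_k+o(1)\ \ge\ \frac{\Phi(w_k)}{\nu_d}-\tau_d\Phi_k^\dagger+\sum_{a}\sum_{n=1}^d c_{an}\theta_n\,y_{an,k}^{1/n}\big(nw_{a,k}^n-y_{an,k}\big).$$
By Lemma 2 in Appendix B, the time average of each term in the double sum tends to zero. Since $\nu_d\tau_d=\rho_d$, the factor $\rho_d$ is guaranteed.

For $d=1$, repeat the argument with $w-u\ge\frac34w-u$ and
$$(w+y)(w-u)\ \ge\ w^2+yw-u^2-\tfrac14(w+y)^2\ \ge\ \tfrac34w^2-u^2+\tfrac12y(w-y).$$

No smaller factor is guaranteed, by Proposition 3 for $d\ge2$ and Proposition 4 for $d=1$. $\square$

### 3.2 An update with a smaller worst case

Let $\kappa_n=1-(n+1)^{-1/n}$ and $\psi(t)=\min\{t,\ \kappa_dt/d\}$. Starting from any $z_1\ge0$, consider
$$p_{a,k}=z_{a,k}^{\,d},\qquad z_{a,k+1}=z_{a,k}+\beta_k\,\psi\big(e_a(w_{a,k})^{1/d}-z_{a,k}\big).\tag{4}$$
This update needs the degree bound $d$, and otherwise observes the same data as (1). Each $z_{a,k+1}$ lies between $z_{a,k}$ and $e_a(w_{a,k})^{1/d}$, so the tolls remain nonnegative and bounded.

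**Proposition 2.** *Let Assumption 2 hold.*

*(i) The update (4) guarantees the factor $\pi_d$.*

*(ii) If Assumptions 1 and 3 hold and the demand is constant, then from every initial toll, $w_k$ converges to the socially optimal edge flow and $p_k$ converges to its marginal-cost tolls.*

Part (i) uses a different inequality for a single edge, and part (ii) uses the dual of the social optimization problem as a Lyapunov function. The proofs are in Appendix A.2.

## 4 Worst-case networks

### 4.1 Networks on which the externality update is worst

In the examples below, demands are periodic or i.i.d. over days. The time average of $\Phi_k^\dagger$ therefore converges almost surely to a constant $\bar\Phi^\dagger>0$.

**Proposition 3.** *Let $d\ge2$ and $\epsilon>0$. There are an acyclic network with one destination, satisfying Assumption 1, and a demand process with the following properties.*

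*(i) On every day, the untolled equilibrium is socially optimal.*

*(ii) Under (1) and Assumptions 2 and 3, from every initial toll, almost surely*
$$\liminf_{T\to\infty}\frac1T\sum_{k=1}^T\Phi(w_k)\ \ge\ (\rho_d-\epsilon)\,\bar\Phi^\dagger .$$

*The demands can be chosen to be deterministic with period $N_d$. Alternatively, they can be i.i.d. over days and independent across o-d pairs.*

*For any $R>1$, one can also require each demand to stay within a factor $R$ of its peak, if $\rho_d$ in (ii) is replaced by $R^{d+1}e^{-3R}/N_d$.*

By (i), the factor $\rho_d$ is also exact if the benchmark is the best fixed toll, or no toll at all.

In the construction, each road is occasionally congested and otherwise serves as an empty detour for other travelers. The busy days generate a toll that is also charged on the quiet days. This toll closes the detours and keeps each peak concentrated on one road.

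*Proof.* Write $N=N_d$ and $q=1/N$. Fix $m>m_d$, $h\in[0,1)$, a small $\sigma>0$, and positive integers $J,K$.

**The network.** There are layers $j=0,\dots,J$. Layer $j$ has $K$ *roads* $(j,i)$, each leading from its own node to the destination, with latency $m^j(m^jw)^d$. Call $x=m^jw$ the *load* of such a road. At load $x$, its latency is $m^jx^d$, its externality is $dm^jx^d$, and it contributes $x^{d+1}$ to $\Phi$.

Each road $(j,i)$ has its own origin, joined to the start of that road by a *ramp*. If $j<J$, this origin also has a ramp to every road of layer $j+1$. We call these additional routes *detours*. Every ramp has latency $\sigma w^d$.

All latencies are multiples of $w^d$, so $B(w,0)=\Phi(w)/(d+1)$. This proves (i).

**The demand.** Origin $(j,i)$ has demand $m^{-j}\chi_{ji,k}$, where $\chi_{ji,k}\in\{h,1\}$. Call the origin *busy* if $\chi_{ji,k}=1$. In the periodic version, $K=N$ and the origin is busy when $k\equiv i\pmod N$. In the random version, origins are busy independently with probability $q$.

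Put
$$s=d\big(q+(1-q)h^d\big),\qquad \xi_{ji,k}=d\chi_{ji,k}^d-s .$$
Each series $\sum_k\beta_k\xi_{ji,k}$ converges, by Dirichlet's test in the periodic version and almost surely by martingale convergence in the random version. Each origin is also busy with limiting frequency $q$. Fix a realization with these properties.

Since $m-1>N/d$ and $s\ge d/N$, we may take $\sigma$ so small that
$$3\delta:=(m-1)s-1-(d+1)\sigma>0 .$$
A ramp carries flow at most $1$, so its cost is at most $(d+1)\sigma+o(1)$.

**Step 1: upper bounds on road costs.** We prove by induction on $j$:

> $(U_j)$ Every road of layer $j$ has cost at most $m^j(1+s)+o(1)$.

Suppose that $j\ge1$ and $(U_{j-1})$ holds. For an origin in layer $j-1$, the route through its own road eventually costs at most
$$m^{j-1}(1+s)+(d+1)\sigma+\delta\ \le\ m^js-2\delta .$$
Assumption 3 therefore gives:

> $(*_j)$ The detour flow on a road of layer $j$ tends to zero along the days on which that road costs at least $m^js-\delta$.

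Statement $(*_0)$ holds trivially, since layer $0$ receives no detours.

Fix a road $a=(j,i)$ and let $y_k=m^{-j}p_{a,k}-s$. On days with $y_k>0$, statement $(*_j)$ bounds the load by $\chi_{ji,k}+o(1)$. On those days,
$$y_{k+1}\le(1-\beta_k)y_k+\beta_k\xi_{ji,k}+o(\beta_k).$$
Lemma 3 gives $\limsup_k p_{a,k}\le m^js$. On each day, either the road costs less than $m^js-\delta$, or its load is at most $1+o(1)$ by $(*_j)$. This proves $(U_j)$.

**Step 2: all detours close.** We show by backward induction that the detour flow leaving the origins of layer $j$ tends to zero. Origins in layer $J$ have no detours.

If the claim holds for $j$, then road $a=(j,i)$ has load at least $\chi_{ji,k}-o(1)$. Lemma 3 applied to $-y_k$ gives $\liminf_kp_{a,k}\ge m^js$. Thus every road of layer $j$ eventually costs at least $m^js-\delta$. For $j\ge1$, statement $(*_j)$ now proves the claim for $j-1$.

Consequently, road $(j,i)$ has load $\chi_{ji,k}+o(1)$, and
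$$\liminf_{T\to\infty}\frac1T\sum_{k=1}^T\Phi(w_k)\ \ge\ (J+1)Kq.\tag{5}$$

**Step 3: a cheaper routing.** Take $h=0$, and set
$$b=1+(N-1)m^{-1-1/d},\qquad u=1/b,\qquad v=m^{-1/d}u .$$
Let each busy origin in a layer $j<J$ put load $u$ on its own road. It divides its remaining traffic equally among the roads of layer $j+1$ whose origins are not busy.

In the periodic version, each of these roads receives load $m(1-u)/(N-1)=v$. The roads then contribute
$$u^{d+1}+(N-1)v^{d+1}=u^{d+1}b=b^{-d}$$
to $\Phi$ for each such origin. A busy origin in layer $J$ contributes $1$. Under any routing, the ramps contribute at most $\sigma$ per origin. Hence
$$\bar\Phi^\dagger/K\ \le\ q\,(Jb^{-d}+1)+\sigma(J+1).\tag{6}$$

In the random version, the fraction of busy origins in each layer tends to $q$ in probability as $K\to\infty$. With probability tending to one, the same routing is available, and its cost divided by $K$ exceeds the right side of (6) by an arbitrarily small amount. Routing without detours shows that $\Phi_k^\dagger/K\le(1+\sigma)(J+1)$ always. Thus (6) holds with an error that vanishes as $K\to\infty$.

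Choose $m$ close to $m_d$, so that $b$ is close to $b_d$. Then take $J$ large, $\sigma$ small and, in the random version, $K$ large. Comparing (5) with (6) proves (ii).

**Step 4: bounded fluctuations.** Take $h=1/R$ and $m=d+3$. Then $m>m_d$ and $mq\le2/d\le1$. Let every origin in a layer $j<J$ put load $h$ on its own road and divide any remaining traffic equally among all roads of the next layer.

In the periodic version, loads are at most $h+2/d$ in layers $j<J$, and at most $2$ in layer $J$. Therefore
$$\bar\Phi^\dagger/K\le J(h+2/d)^{d+1}+2^{d+1}+\sigma(J+1).$$
The random version follows as in Step 3. By (5), the ratio can be made to exceed any number smaller than
$$\frac{q}{(h+2/d)^{d+1}}=\frac{R^{d+1}}{N(1+2R/d)^{d+1}}\ \ge\ \frac{R^{d+1}e^{-3R}}{N}.\qquad\square$$

### 4.2 A lower bound for externality-bounded mechanisms

Call a mechanism *externality-bounded* if it chooses $p_k$ before $D_k$ is drawn and
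$$0\le p_{a,k}\le\max_{t<k}e_a(w_{a,t}),$$
where the empty maximum is zero. The mechanism may be randomized, may change tolls abruptly, and may know the network and the demand distribution. Both (1) and (4) belong to this class when started from zero tolls.

**Proposition 4.** *For $d\ge1$, no externality-bounded mechanism guarantees a factor smaller than $\pi_d$, even for i.i.d. demands.*

*Proof.* We superimpose Pigou examples of different scales. Fix $\delta\in(0,1/2]$, and let $M_j=(4/\delta)^j$ for $j=1,\dots,J$. A shared edge with latency $w^d$ leads to the destination. Origin $j$ reaches this edge by a ramp with latency $\sigma w$. It also has a bypass to the destination with latency $(1+\delta)M_j^d+\sigma w$.

Each day exactly one origin $j$ has positive demand, equal to $M_j$. It is drawn with probability $M_j^{-d-1}/Z$, where $Z$ is the normalizing constant. Take $2\sigma M_J\le\delta/4$. Then the term $\sigma w$ and the toll together contribute at most $\delta/4$ on each ramp and bypass.

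Suppose that origin $j$ is drawn and the toll on the shared edge lies outside $I_j=(\delta M_j^d/2,\ 2M_j^d)$. If the toll is below this interval, the shared route is cheaper by at least $\delta/4$ at every feasible flow. If it is above, the bypass is cheaper by at least $\delta/4$. In either case, Assumption 3 gives $\Phi(w_k)\ge M_j^{d+1}-o(1)$.

The intervals $I_j$ are disjoint, so the toll lies in at most one of them. Since it is chosen before the demand is drawn, the strong law for bounded martingale differences shows that the lower limit of the average cost is almost surely at least $(J-1)/Z$.

On the other hand, $\min_{0\le x\le1}(x^{d+1}+1-x)=1/\pi_d$, so
$$\bar\Phi^\dagger\le\frac{(1+\delta)J}{\pi_dZ}+\sigma M_J^2 .$$
Taking $\delta$ small, $J$ large and then $\sigma$ small proves the claim. $\square$

## 5 Concluding Remarks

Under Assumptions 1–3, the exact worst-case factor of the externality update is $\rho_d$. It equals the untolled price of anarchy for affine latencies and grows like $d^{\,d-1}$. The modified update (4) retains optimality under fixed demand and has the smallest factor available to an externality-bounded mechanism. This is a worst-case statement: we do not claim that (4) improves on zero tolls in every instance.

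Two questions remain open. The first is the exact factor when demands stay within a prescribed ratio $R$, for which we give only a lower bound. The second is the factor for a single o-d pair, since our examples use many origins.

## Appendix A: Proofs of Results in Section 3

Maximizing over $u$ gives the following form of Young's inequality. For $c,u\ge0$ and $\tau>0$,
$$cu\le\tau u^{n+1}+\frac{n}{n+1}\big((n+1)\tau\big)^{-1/n}c^{1+1/n}.\tag{7}$$

### A.1 Proof of Lemma 1

**Monotonicity.** Regard $m_n=n+2+1/n$ as a function of real $n\ge1$. Since $nm_n'/m_n<1<\log m_n$, the function $m_n^{-1/n}$ increases. Hence so does $b_n=1+\frac{n^2}{n+1}m_n^{-1/n}$. Also $b_2=1+4\sqrt2/9>8/5$.

The sequence $\nu_n=n+1/(n+1)$ increases. We have $\nu_2/\nu_1=14/9$, and $\nu_{n+1}/\nu_n<10/7$ for $n\ge2$. Therefore
$$\tau_{n+1}/\tau_n\ \ge\ b_{n+1}\nu_n/\nu_{n+1}>1 .$$
Finally, $\tau_2=3b_2^2/7>1$.

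**The inequality.** Drop the subscript $n$, and put $r=1/n$ and $\alpha=1-1/\nu=n^2/N$. By (7), it suffices to prove
$$\alpha w^{n+1}+yw-\theta(w^n+y)^{1+r}\ \ge\ \theta y^r(nw^n-y).$$
By continuity we may assume $y>0$. With $t=w^n/y$, the claim becomes
$$g(t):=\alpha t^{1+r}+t^r-\theta(1+t)^{1+r}-\theta(nt-1)\ \ge\ 0\qquad(t\ge0).$$
For $n=1$, we have $\alpha=\theta=1/3$ and $g\equiv0$.

Let $n\ge2$ and $t_*=N/n$. The definitions give
$$1+t_*=m,\qquad \alpha t_*=n,\qquad \theta=\frac{n}{n+1}\cdot\frac{(t_*/m)^r}{b},$$
and consequently
$$\theta\big(m^{1+r}+n(n+1)\big)=\theta bm^{1+r}=(n+1)t_*^r .$$
Using $1+r=m/(n+1)$ and $n+1+r=t_*$, we find
$$g(t_*)=(n+1)t_*^r-\theta\big(m^{1+r}+n(n+1)\big)=0,$$
$$g'(t_*)=(n+1+r)\,t_*^{r-1}-\frac{\theta\big(m^{1+r}+n(n+1)\big)}{n+1}=0 .$$
Also $g(0)=0$. Applying Rolle's theorem twice gives $t_0\in(0,t_*)$ with $g''(t_0)=0$.

Next,
$$\frac{t^{2-r}g''(t)}{r}=(1+r)\big[\alpha t-\theta\,t^{2-r}(1+t)^{r-1}\big]-(1-r).\tag{8}$$
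With $x=t/(1+t)$, the derivative of $t^{2-r}(1+t)^{r-1}$ equals $(2-r)x^{1-r}-(1-r)x^{2-r}$. This expression increases from $0$ to $1$ on $[0,1]$. Moreover,
$$\theta<\frac58\cdot\frac{n}{n+1}<\frac{N-1}{N}\cdot\frac{n}{n+1}=\alpha .$$
Thus (8) is strictly increasing in $t$. It follows that $g$ is concave on $[0,t_0]$ and convex on $[t_0,\infty)$.

On $[t_0,\infty)$, we have $g\ge0$ because $g(t_*)=g'(t_*)=0$. On $[0,t_0]$, we have $g\ge0$ because $g(0)=0$ and $g(t_0)\ge0$. $\square$

### A.2 Proof of Proposition 2

**Part (i).** Let $l$ satisfy Assumption 1, and put $e(w)=wl'(w)$. We first show that, for $w,u,v\ge0$,
$$\big(l(w)+e(v)\big)(w-u)\ \ge\ \frac{w\,l(w)}{\pi_d}-u\,l(u)+e(v)\min\{w-v,\ \kappa_d(w-v)\}.\tag{9}$$
Both sides are linear in $l$, and (9) is immediate for constants. So let $l(w)=w^n$ with $1\le n\le d$.

Put $p=nv^n$ and $\vartheta=n(n+1)^{-1-1/n}=1-1/\pi_n$. By (7) with $\tau=1$, the left side of (9) is at least $w^{n+1}/\pi_n-u^{n+1}+S(w)$, where
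$$S(w)=\vartheta w^{n+1}+pw-\vartheta(w^n+p)^{1+1/n}.$$
We have $S(v)=\vartheta v^{n+1}\ge0$ and
$$S'(w)=p-(n+1)\vartheta\,w^{n-1}\big[(w^n+p)^{1/n}-w\big].$$
Concavity of the $n$-th root gives $0\le w^{n-1}[(w^n+p)^{1/n}-w]\le p/n$. Hence $\kappa_np\le S'\le p$, and
$$S(w)\ge p\min\{w-v,\ \kappa_n(w-v)\}.$$
Since $(n+1)^{-1/n}$ increases with $n$, we have $\kappa_n\ge\kappa_d$ and $\pi_n\le\pi_d$. This proves (9).

The function $e$ is an increasing bijection of $[0,\infty)$, and its monomials have degrees between $1$ and $d$. For $z>0$, put $v=e^{-1}(z^d)$ and $t=e(w)^{1/d}/z$.

- If $w\ge v$, then $1\le t\le w/v$.
- If $w\le v$, then $t^d\le w/v\le1$, so $w/v-1\ge t^d-1\ge d(t-1)$.

In both cases, the last term of (9) is at least
$$\mu(z)\,\psi\big(e(w)^{1/d}-z\big),\qquad\text{where }\ \mu(z)=d\,z^{d-1}e^{-1}(z^d).$$
This also holds for $z=0$, when both expressions vanish. Summing over edges and using (2), we get
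$$\varepsilon_k\ \ge\ \frac{\Phi(w_k)}{\pi_d}-\Phi_k^\dagger+\sum_a\mu_a(z_{a,k})\,\frac{z_{a,k+1}-z_{a,k}}{\beta_k}.$$
Each $\mu_a$ is continuous, so Lemma 2 proves (i).

**Part (ii).** Let $w^*(p)$ be the equilibrium edge flow for the constant demand $D$. Every limit point of $(w_k,p_k)$ has zero gap, so $w_k-w^*(p_k)\to0$. Writing $z^d$ for the coordinatewise power, we have
$$z_{k+1}=z_k+\beta_k\big(f(z_k)+o(1)\big),\qquad f_a(z)=\psi\big(e_a(w_a^*(z^d))^{1/d}-z_a\big).$$
The iterates remain in a compact box, and $f$ is continuous.

For $p\ge0$, define
$$H(p)=\min_{w\in W(D)}B(w,p)-\sum_a\int_0^{p_a}e_a^{-1}(t)\,dt .$$
This function is strictly concave. By Danskin's theorem it is continuously differentiable, with $\partial_aH(p)=w_a^*(p)-e_a^{-1}(p_a)$. At $p=z^d$, this derivative has the same sign as $f_a(z)$.

Thus $L(z)=H(z^d)$ satisfies $\nabla L\cdot f\ge0$. Equality requires $\partial_aH=0$ for every $a$ with $z_a>0$. By strict concavity, each support admits at most one such point. Hence $\nabla L\cdot f>0$ outside a finite set $\mathcal Z$. For every compact set $C$ disjoint from $\mathcal Z$, there is therefore $c>0$ such that
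$$L(z_{k+1})\ge L(z_k)+c\beta_k\quad\text{for all large }k\text{ with }z_k\in C.\tag{10}$$

The sequence $L(z_k)$ converges. Otherwise it would cross some closed interval of positive length disjoint from $L(\mathcal Z)$ downward infinitely often, with vanishing increments, contradicting (10).

Every limit point of $z_k$ lies in $\mathcal Z$. Indeed, take a closed ball disjoint from $\mathcal Z$ around any other limit point. Each late visit near its center is followed by steps inside the ball whose sizes $\beta_k$ add up to at least a fixed positive number. By (10), $L$ then gains a fixed amount, contradicting its convergence.

Since $\mathcal Z$ is finite and the increments vanish, $z_k$ converges. Since $\sum_k\beta_k=\infty$, its limit is a zero of $f$. The limiting toll thus satisfies $p_a=e_a(w_a^*(p))$ for all $a$. The equilibrium condition for $w^*(p)$ is then the first-order condition for minimizing the strictly convex function $\Phi$ over $W(D)$. $\square$

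## Appendix B: Auxiliary Results

The following facts are standard. We include proofs for completeness.

**Lemma 2.** *Let Assumption 2 hold. Suppose that $y_{k+1}=y_k+\beta_k\Delta_k$, where $\Delta_k$ is bounded and $y_k$ stays in a compact interval. If $\mu$ is continuous on that interval, then $T^{-1}\sum_{k\le T}\mu(y_k)\Delta_k\to0$.*

*Proof.* Let $V'=\mu$. Uniform continuity gives $\mu(y_k)\Delta_k=(V(y_{k+1})-V(y_k))/\beta_k+o(1)$. Since $1/\beta_k$ is nondecreasing, summation by parts bounds the absolute value of the sum of these quotients by $2\max|V|/\beta_T=o(T)$. $\square$

**Lemma 3.** *Suppose that $\lambda_k>0$, $\sum_k\lambda_k=\infty$, $\sum_k\zeta_k$ converges, and $y_{k+1}-y_k\to0$. If*
$$y_{k+1}\le(1-\lambda_k)y_k+\zeta_k+o(\lambda_k)\quad\text{whenever }y_k>0,$$
*then $\limsup_ky_k\le0$.*

*Proof.* Fix $\epsilon>0$. For large $k$ with $y_k>\epsilon$, we have $y_{k+1}\le y_k-\epsilon\lambda_k/2+\zeta_k$. Hence every run of consecutive indices with $y_k>\epsilon$ is finite. A late run starts at $\epsilon+o(1)$ and rises by at most $o(1)$, by the Cauchy criterion for $\sum_k\zeta_k$. Thus $\limsup_ky_k\le\epsilon$. $\square$

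**Lemma 4.** *Let Assumptions 1 and 2 hold, let tolls follow (1) or (4), and let demands be i.i.d. with finitely many values. Suppose that travelers store one route flow for each demand value. On day $k$, they play the flow stored for $D_k$ and then move it a fraction $\gamma_k\in(0,1)$ toward a best response. If $\sum_k\gamma_k^2<\infty$ and $\beta_k/\gamma_k\to0$, then $\varepsilon_k\to0$ almost surely.*

*Proof.* Fix a demand value of probability $q>0$, and let $I_k$ indicate that it occurs on day $k$. Let $y_k$ be the excess of $B(\cdot,p_k)$ at its stored flow over the minimum for that demand. By convexity, the equilibrium gap of this flow is at least $y_k$. Since $B$ is smooth and tolls move by $O(\beta_k)$,
$$y_{k+1}\le(1-\gamma_kI_k)y_k+O(\gamma_k^2+\beta_k).$$
Apply Lemma 3 with $\lambda_k=q\gamma_k$ and $\zeta_k=\gamma_k(q-I_k)y_k$. The partial sums of $\zeta_k$ form an $L^2$-bounded martingale, so $y_k\to0$ almost surely.

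On days with $I_k=1$, smoothness also gives $y_k\ge t\varepsilon_k-Ct^2$ for all $t\in[0,1]$, with a constant $C$. Hence $\varepsilon_k\to0$ along those days. As there are finitely many demand values, the claim follows. $\square$
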